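\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proofidea}{\par\medskip\noindent\textbf{Proof idea.} }{\par\medskip}

\DeclareMathOperator{\KL}{KL}
\newcommand{\p}{\mathrm{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\pd}{\mathrm{P}^{\pi^d}_\mu}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Online Imitation without Resets and without Realizability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An imitator in an environment that never resets should not make likely what its demonstrator would have left unlikely. Cohen, Hutter, and Nanda proved a guarantee of this kind when the demonstrator is exactly one of the imitator's models, and left open what happens otherwise. We remove that assumption. Our imitator makes $O(\sqrt{t\log t})$ expected queries in $t$ steps, whatever the demonstrator does. If a model with sufficient prior weight fits the demonstrator with cumulative divergence $m$, which the imitator is not told, then outside a failure event of small probability, no event becomes more than $\exp O(m+\sqrt{t\log t})$ times as likely. A similar bound compares the imitator to the model. Even for $m=0$, this replaces a bound that decays polylogarithmically in the event's original probability with a linear one, and it lowers the exponent of $t$ from $2/3$ to $1/2$. We show that the linear dependence on $m$ is necessary, and that at constant confidence the number of queries is optimal up to a constant factor, logarithm included.
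\end{abstract}

\section{Introduction}

A cautious learner keeps several hypotheses in mind and asks for help when they disagree. To stop asking, it must eventually disregard some of them. When one hypothesis is exactly right, the likelihood is a good guide to which can be disregarded. When all are somewhat wrong, it is a poor guide: one surprise can discredit the only hypothesis that warns against a disaster. If the environment never resets, there may be no chance to correct the mistake.

\citet{chn} built a cautious imitator for this setting. At each step it either acts or hands the step to a demonstrator. Their main theorem, Preserving Unlikeliness, bounds the probability of an arbitrary event under the imitator in terms of its probability under the demonstrator. It assumes \emph{realizability}: the demonstrator belongs to a known countable class of models. They identify this as a principal weakness, and suggest that an imitator might still avoid the bad events that the best available model avoids.

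We prove such a theorem. The environment and the demonstrator may be stochastic and history-dependent, and the demonstrator need not be in the class. Our imitator's query bound holds for every demonstrator (Theorem~\ref{thm:query}). With high probability, the logarithm of the factor by which it inflates the probability of any event is at most a constant times a model's cumulative misfit, plus a term of order $\sqrt{t\log t}$ (Theorem~\ref{thm:main}). The imitator needs only a crude upper bound on the average misfit per step, and that bound enters logarithmically. The result also improves the earlier one in the realizable case. Theorem~\ref{thm:lower} and Proposition~\ref{prop:misfit} give matching lower bounds.

Our imitator keeps no posterior. For each model it keeps an \emph{allowance}, measured in nats, for departing from that model. At random times it audits the demonstrator. A model's allowance then rises by an estimate of how far the demonstrator departed from the model, and falls by how far the imitator was prepared to depart. The imitator acts on a compromise between the models, trims the probability of actions that some allowance cannot cover, and queries with the trimmed mass. It therefore strays from each model not much further than the demonstrator does, and it never has to decide which model is best.

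Section~\ref{sec:related} discusses earlier work. Sections~\ref{sec:prelim} and~\ref{sec:imitation} define the setting and the imitator, and Section~\ref{sec:toy} gives an example in which the earlier imitator fails. Section~\ref{sec:results} states the results. Section~\ref{sec:roadmap} outlines the main proof, Section~\ref{sec:lemmas} proves the lemmas, and Section~\ref{sec:key} assembles them. Appendix~\ref{app:notation} lists notation, and Appendix~\ref{app:proofs} proves the lower bounds.

\section{Related Work}\label{sec:related}

The closest work is that of \citet{chn}. Their imitator gives each action the least probability assigned to it by a set of high-posterior models, and queries with what remains. We use their setting, their idea of querying with leftover probability, and their parametrization of the failure probability. \citet{rl} use their imitator as a base policy for regularized reinforcement learning. \citet{pessimism} and \citet{handcuffs} study reinforcement learners that defer to a mentor in general environments, assuming that the true environment is in the model class. We know of no earlier bound on the probabilities of arbitrary events that needs neither resets nor realizability.

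Misspecification has been studied in environments that restart. \citet{rohatgi} compete with the best model in Hellinger distance between trajectory distributions, given independent demonstrations. \citet{liu} compete with it in reverse KL divergence, which is closer to our aim. Their learner has repeated episodes, sees the demonstrator's action probabilities, and relies on a moment or likelihood-ratio condition for every model. \citet{goel} allow a misspecified imitator to stop when the dynamics have shifted, given independent trajectories from the training and test environments. Our imitator has one trajectory and sees only sampled actions.

Learners that may decline to predict are the subject of the KWIK framework \citep{kwik}. \citet{sayedi} trade such refusals against mistakes, and \citet{szita} allow approximation error. These results control prediction errors, whereas we need to control the likelihood ratio of a whole trajectory.

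Several of our tools come from elsewhere. Seeking a distribution that is nearly as close to \emph{every} model as the truth is comes from work on hypothesis selection by \citet{bkm}. Random audits with importance weights come from label-efficient prediction \citep{cls}. Choosing a forecast against a weighted family of tests is the method of approachability and defensive forecasting \citep{blackwell,vts}. Our tests are clipped versions of those in the variational formula for KL divergence of \citet{nwj}, and our potential is a logarithmic barrier, as used in online learning by \citet{foster}.

\section{Preliminaries}\label{sec:prelim}

The action set $\A$ and observation set $\Ob$ are finite. At time $t=0,1,\dots$, the imitator either picks the action $a_t$ itself ($q_t=0$), or queries ($q_t=1$), in which case $a_t$ is drawn from the demonstrator's policy $\pi^d$. The environment $\mu$ then draws an observation $o_t$. All of these may depend on the history $h_{<t}=(q_k,a_k,o_k)_{k<t}$, and the imitator may use private coins.

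Following \citet{chn}, a policy or environment is \emph{fair} if it does not depend on the query bits. Like their main theorem, ours takes $\mu$ and $\pi^d$ to be fair, and we assume so throughout. For a fair policy $\nu$, let $\p^\nu_\mu$ be the law of the actions and observations when $\nu$ always acts. Plain $\p$ and $\E$ refer to running the imitator, including its coins.

The imitator has a countable class $\Pi$ of policies, called models, with a prior $w$. We do not assume $\pi^d\in\Pi$. Write $d_t=\pi^d(\cdot\mid h_{<t})$, $\pi_t=\pi(\cdot\mid h_{<t})$, and $\ip{p}{f}=\sum_a p(a)f(a)$. Logarithms are natural unless marked. We measure the misfit of $\pi$ along the realized history in both directions:
\begin{equation}
M_t(\pi):=\sum_{k<t}\KL(d_k\,\|\,\pi_k),\qquad R_t(\pi):=\sum_{k<t}D_2(\pi_k\,\|\,d_k).
\end{equation}
Here $D_2(p\,\|\,d)=\log\sum_{a:p(a)>0}p(a)^2/d(a)\in[0,\infty]$ is the R\'enyi divergence of order two. Given a tolerance $H\ge1$, define the events
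\begin{equation}
\begin{aligned}
F_t(\pi,m)&:=\{M_t(\pi)\le m,\text{ and }M_k(\pi)\le Hk\text{ for all }k\le t\},\\
G_t(\pi,m)&:=F_t(\pi,m)\cap\{R_t(\pi)\le m\}.
\end{aligned}
\end{equation}
The imitator will know $H$, but not $\pi$, $m$, or $t$. If $\pi=\pi^d$, both events are certain with $m=0$.

\section{Imitation}\label{sec:imitation}

Besides $H$, the imitator has a parameter $\alpha\in(0,\max_\pi w(\pi)]$ and a non-increasing sequence of audit rates $\rho_t\in[1/(t+1),1]$. The initial set of \emph{active} models is $S_0:=\{\pi:w(\pi)\ge\alpha\}$. For $\pi\in S_0$, let
\begin{equation}
\ell_\pi:=\log_2\frac{8w(\pi)}{\alpha},\qquad L_\pi:=100\,\ell_\pi,\qquad \Lambda:=\sum_{\pi\in S_0}L_\pi.
\end{equation}
We have $\ell_\pi\ge3$. Since $\log_2(8x)\le3x$ for $x\ge1$, we also have $300\le\Lambda\le300/\alpha$. Define
\begin{equation}\label{eq:K}
\bar c_t:=\big(H\Lambda(t+1)\big)^3,\qquad \Gamma_t:=\Lambda\log\bar c_t,\qquad K_t:=\Gamma_t/\rho_t.
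\end{equation}
Each model starts with allowance $c_0^\pi:=L_\pi$. At time $t$, an active model has the \emph{cap} $b_t^\pi:=\rho_tc_t^\pi/L_\pi$. This equals $1$ at $t=0$, and the update below keeps it at least $1$. Each step has four parts.

\paragraph{Forecast.} Choose, by any fixed rule, a saddle point $(p_t,(f_t^\pi)_{\pi\in S_t})$ of
\begin{equation}\label{eq:game}
\min_{p}\ \max_{f^\pi\in[-1,\,b_t^\pi]^{\A}}\ \sum_{\pi\in S_t}\frac{\ip{p}{f^\pi}-\ip{\pi_t}{e^{f^\pi}}}{b_t^\pi},
\end{equation}
where $p$ ranges over distributions on $\A$. One exists by the minimax theorem: the domains are compact and convex, and the objective is continuous, affine in $p$, and concave in the $f^\pi$. Maximizing coordinatewise shows that $f_t^\pi(a)$ is $\log(p_t(a)/\pi_t(a))$ clipped to $[-1,b_t^\pi]$, unless both probabilities vanish.

\paragraph{Trim.} With minima taken separately for each action, let
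\begin{equation}
p_t^\pi:=\min\{p_t,\,e^{b_t^\pi}\pi_t\},\qquad i_t:=\min_{\pi\in S_t}p_t^\pi,\qquad v_t:=1-\sum_a i_t(a).
\end{equation}
If $S_t$ is empty, let $i_t:=p_t$.

\paragraph{Act.} With probability $\rho_t$, \emph{audit}: set $z_t=1$ and query. Otherwise set $z_t=0$, take each action $a$ unassisted with probability $i_t(a)$, and query with the remaining probability $v_t$.

\paragraph{Update.} For $\pi\in S_t$, define the charge $s_t^\pi:=\ip{p_t^\pi}{f_t^\pi}\in[-1,b_t^\pi]$, and set
\begin{equation}\label{eq:update}
\tilde c_t^\pi:=c_t^\pi\exp\left(z_t\,\frac{f_t^\pi(a_t)-s_t^\pi}{L_\pi b_t^\pi}\right),\qquad c_{t+1}^\pi:=\max\left\{\tilde c_t^\pi,\ \frac{L_\pi}{\rho_{t+1}}\right\}.
\end{equation}
Let $S_{t+1}:=\{\pi\in S_t:c_{t+1}^\pi\le\bar c_{t+1}\}$. A model that leaves the active set is \emph{retired}, and its allowance stays frozen.

\medskip
Our default audit rate is $\rho_t=\min\{1,\sqrt{\Gamma_t/(t+1)}\}$, which meets the requirements above. With this rate, the imitator always queries while $t+1\le\Gamma_t$. Afterwards,
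\begin{equation}\label{eq:default}
K_t=\sqrt{(t+1)\Gamma_t}=O\Big(\sqrt{\alpha^{-1}\,t\log(Ht)}\Big).
\end{equation}

\section{Toy Example}\label{sec:toy}

The imitator of \citet{chn} can fail when the best model is wrong at just one step. Let $\A=\{0,1\}$, let $\alpha<1/2$, and take two models of prior weight $1/2$. The first always picks $0$. The second picks $0$ with probability $\alpha/2$ at time $0$, and always picks $1$ afterwards. The demonstrator tosses a fair coin at time $0$, and always picks $1$ afterwards. The bad event $B$ is that $0$ is picked after time $0$.

The first model has infinite misfit. The second has $M_t\le\frac12\log(1/\alpha)$ and $R_t\le\log2$ for all $t$. Neither it nor the demonstrator ever causes $B$.

Their imitator queries at time $0$ with probability $1-\alpha/2$. If it sees a $0$, the second model's posterior falls below $\alpha$, and only the first model is consulted. The imitator then picks $0$ forever without querying. So $B$ has probability at least $3/8$, however small $\alpha$ is. For our imitator with $H\ge\frac12\log(1/\alpha)$, Theorem~\ref{thm:main} gives $\p(B)\le2\alpha$ at every horizon.

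\section{Results}\label{sec:results}

Always querying would preserve all probabilities, so we begin by bounding the queries. This bound does not require any model to fit.

\begin{theorem}[Queries under Any Demonstrator]\label{thm:query}
For every $\pi^d$, $\mu$, and $t$,
\[
\E\sum_{k<t}q_k\le\sum_{k<t}\rho_k+K_t.
\]
With the default audit rate, this is at most $3K_t$.
\end{theorem}

Our main result compares the imitator both to the demonstrator and to a model that approximates the demonstrator.

\begin{theorem}[Preserving Unlikeliness without Realizability]\label{thm:main}
Fix $t\ge1$, $m\ge0$, and $\pi\in\Pi$ with $w(\pi)\ge\alpha$. There is an event $E$ with $\p(E)\ge1-\alpha/w(\pi)$ such that the following hold for every $B\subset(\A\times\Ob)^t$.
\begin{enumerate}
\item[(i)] $\displaystyle \p\big(B\cap E\cap G_t(\pi,m)\big)\le e^{30(m+K_t)}\,\pd(B)$.
\item[(ii)] If $\pi$ is fair, then for every $\eta>0$,
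\[
\p\big(B\cap E\cap F_t(\pi,m)\big)\le e^{15(m+K_t)+(m+1)/\eta}\,\p^\pi_\mu(B)+\eta.
\]
\end{enumerate}
\end{theorem}

Part (ii) is a quantitative form of the guarantee that \citet{chn} proposed. It involves only the KL misfit, so it applies even if the model allows actions that the demonstrator never takes. The term $m/\eta$ accounts for the demonstrator's own actions: with KL misfit at most $m$, the demonstrator can give probability $\eta$ to an action whose probability under the model is $\eta e^{-m/\eta}$.

When the fit is uniform over histories, the event $G_t$ drops out.

\begin{corollary}[Approximate Realizability]\label{cor:approx}
Suppose $w(\pi)>\alpha$, and that $\KL(d_k\|\pi_k)$ and $D_2(\pi_k\|d_k)$ are at most $\varepsilon\le H$ on all histories. For each $t$ there is an event $E$ with $\p(E)\ge1-\alpha/w(\pi)$ such that, for all $B\subset(\A\times\Ob)^t$,
\[
\p(B\cap E)\le e^{30(\varepsilon t+K_t)}\,\pd(B).
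\]
Moreover, with both measures restricted to $(\A\times\Ob)^t$,
\[
\KL\big(\p(\cdot\mid E)\,\big\|\,\pd\big)\le30(\varepsilon t+K_t)-\log\big(1-\alpha/w(\pi)\big).
\]
\end{corollary}

The first claim is Theorem~\ref{thm:main}(i) with $m=\varepsilon t$. The second follows by applying the first to single outcomes and dividing by $\p(E)$.

To compare with \citet{chn}, take $\pi=\pi^d$ and $\varepsilon=0$, and let
\[
A_t:=t^{2/3}\,|\A|^{1/3}\,\alpha^{-1}\big(24w(\pi^d)^{-1}+12\big)^{1/3}.
\]
Their bound on the failure probability is the same as ours. Their analysis bounds the expected number of queries by $A_t$. Their bound on $\p(B\cap E)$ is below $1$ only when $\pd(B)<e^{-A_t}$, and as $\pd(B)\to0$ it decays like $A_t^3/\log^3(1/\pd(B))$. Ours is linear in $\pd(B)$, and in both places $A_t$ is replaced by a constant multiple of the quantity in Equation~\ref{eq:default}, which does not depend on $|\A|$. For $\alpha$ proportional to $w(\pi^d)$, the dependence on the prior improves from $w(\pi^d)^{-4/3}$ to $w(\pi^d)^{-1/2}$.

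We turn to lower bounds. They apply to any imitator in the protocol of Section~\ref{sec:prelim}, even one that knows the horizon $T$ and the environment. Call an imitator \emph{$(C,K)$-conservative} for $\Pi$ if, for every fair demonstrator, $\pi\in\Pi$, $m\ge0$, and $B\subset(\A\times\Ob)^T$,
\begin{equation}\label{eq:conservative}
\p\big(B\cap G_T(\pi,m)\big)\le e^{Cm+K}\,\pd(B)+\tfrac1{10}.
\end{equation}
With a uniform prior on $N$ models and $\alpha=1/(10N)$, our imitator is $(30,30K_T)$-conservative.

\begin{theorem}[Necessary Querying]\label{thm:lower}
Let $C\ge1$ and $K\ge3$, let $N\ge2$ and $J\ge1$ be integers, and let $n=(N-1)J$. Suppose that $(8C)^J\le HT/(10K)$ and $T\ge128(n+2K)$. There is a class of $N$ models, with two actions and one observation, for which every $(C,K)$-conservative imitator satisfies
\[
\E\sum_{k<T}q_k\ge\frac{T}{256}\cdot\frac{n}{n+2K}
\]
under some demonstrator in the class.
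\end{theorem}

The demonstrator that forces these queries is realizable. The imitator must make them because each of the other models could have been approximately right, at any of $J$ scales of misfit. Taking $J$ as large as possible recovers the logarithm in our upper bound.

\begin{corollary}[Optimal Query Rate]\label{cor:rate}
Fix $C\ge30$, and let $T$ be sufficiently large in terms of $C$. Suppose $N\ge2$, $N\log(HT)\le\sqrt T$, and $3\le K\le\sqrt{NT\log(HT)}$. In the worst case over classes of $N$ models, environments, and demonstrators, the least expected number of queries with which an imitator can be $(C,K)$-conservative is
\[
\Theta\left(T\min\left\{1,\ \frac{N\log(HT)}{K}\right\}\right),
\]
with constants depending only on $C$.
\end{corollary}

In particular, $K$ and the number of queries cannot both be $o(\sqrt{NT\log(HT)})$. The other term in the exponent is also needed.

\begin{proposition}[Misfit Must Be Paid For]\label{prop:misfit}
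Let $\pi$ always toss a fair coin, and let $128\le m\le T$. Suppose an imitator makes at most $T/8$ expected queries in $T$ steps under every demonstrator. Then there are a demonstrator for which $G_T(\pi,m)$ is certain and an event $B$ with $\p(B)\ge1/4$ and $\pd(B)\le e^{-m/16}$.
\end{proposition}

These results have limits. Our event $E$ may depend on $t$, whereas \citet{chn} use one event for all horizons. As in their work, nothing is promised for models of prior weight below $\alpha$; Theorem~\ref{thm:lower} shows that protecting more models has a cost. We have not optimized the numerical constants. Finally, we prove optimality only for constant failure probability and in the range of Corollary~\ref{cor:rate}.

\section{Roadmap and Notation for the Proof of Theorem~\ref{thm:main}}\label{sec:roadmap}

The proof has three stages. First, each audit raises a weighted sum of log-allowances by at least the trimmed mass $v_t$, whichever action the demonstrator takes. Allowances are at most polynomial in $t$, so little mass is ever trimmed. Second, a model's allowance grows in expectation at most in proportion to its misfit, and shrinks when the forecast departs from the model. The allowance stays positive, so the total departure is bounded in terms of the misfit. Third, we turn this into a likelihood ratio and change measure.

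Let $\F_k$ be generated by the \emph{record} $(z_j,q_j,a_j,o_j)_{j<k}$. The allowances, caps, and forecast at time $k$ are $\F_k$-measurable, and so is $M_{k+1}(\pi)$. We fix $\pi\in S_0$ and omit it from $c,\tilde c,b,f,s,L,\ell,M,R$ where no confusion arises. While $\pi$ is active, define
\begin{align*}
\kappa_k&:=\KL(d_k\,\|\,\pi_k), &
\Delta_k&:=s_k-\ip{\pi_k}{e^{f_k}-1},\\
u_k&:=c_{k+1}-\tilde c_k, &
g_k(a)&:=Lb_k\left[\exp\left(\frac{f_k(a)-s_k}{Lb_k}\right)-1\right].
\end{align*}
The quantity $\Delta_k$ is a clipped divergence of the forecast from the model. The quantity $u_k\ge0$ is the \emph{top-up} supplied by the maximum in Equation~\ref{eq:update}; we set it to zero after retirement. Since $Lb_k=\rho_kc_k$,
\begin{equation}\label{eq:increment}
c_{k+1}-c_k=z_k\,g_k(a_k)/\rho_k+u_k.
\end{equation}

We use three standard facts. The first is that $e^x\le1+x+x^2$ for $|x|\le1$. The second is Ville's inequality: a non-negative supermartingale that starts at $1$ ever reaches $x$ with probability at most $1/x$. The third is the Gibbs variational inequality: for distributions $d,p$ and any $\psi:\A\to\mathbb R$,
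\begin{equation}\label{eq:gibbs}
\ip d\psi\le\KL(d\,\|\,p)+\log\ip{p}{e^\psi}\le\KL(d\,\|\,p)+\ip{p}{e^\psi-1}.
\end{equation}

\section{General Results on Allowances}\label{sec:lemmas}

Our first lemma holds for every record.

\begin{lemma}\label{lem:potential}
For every $t$,
\[
\sum_{k<t}z_kv_k\le\Gamma_t-\Lambda\qquad\text{and}\qquad c_0+\sum_{k<t}u_k\le K_t.
\]
\end{lemma}

\begin{proofidea}
At the saddle point, no action makes the models' weighted tests fall below their forecast value. Trimming lowers the charges, which leaves a surplus of at least $v_k$.
\end{proofidea}

\begin{proof}
For $\pi'\in S_k$, let $v_k^{\pi'}:=\sum_a(p_k(a)-p_k^{\pi'}(a))$. Wherever $p_k^{\pi'}<p_k$, we have $f_k^{\pi'}=b_k^{\pi'}$. Hence $s_k^{\pi'}=\ip{p_k}{f_k^{\pi'}}-b_k^{\pi'}v_k^{\pi'}$. For every action $a$,
\begin{equation}\label{eq:surplus}
\sum_{\pi'\in S_k}\frac{f_k^{\pi'}(a)-s_k^{\pi'}}{b_k^{\pi'}}
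=\sum_{\pi'\in S_k}\frac{f_k^{\pi'}(a)-\ip{p_k}{f_k^{\pi'}}}{b_k^{\pi'}}+\sum_{\pi'\in S_k}v_k^{\pi'}
\overset{(a)}{\ge}\sum_{\pi'\in S_k}v_k^{\pi'}\overset{(b)}{\ge}v_k.
\end{equation}
Here $(a)$ holds because, against the saddle point's tests, $p_k$ does at least as well in~\eqref{eq:game} as the point mass on $a$. For $(b)$, note that $p_k-i_k\le\sum_{\pi'\in S_k}(p_k-p_k^{\pi'})$.

Let $\Phi_k:=\sum_{\pi'\in S_0}L_{\pi'}\log c_k^{\pi'}$. Top-ups never decrease $\Phi$. If $u_k>0$, then $c_{k+1}=L/\rho_{k+1}$, so the top-up of $\pi$ contributes
\[
L\log(c_{k+1}/\tilde c_k)\ge L(1-\tilde c_k/c_{k+1})=\rho_{k+1}u_k.
\]
With Inequality~\ref{eq:surplus}, this gives $\Phi_{k+1}-\Phi_k\ge z_kv_k+\rho_{k+1}u_k$.

A model active at time $k$ has allowance at most $\bar c_k$. The exponent in Equation~\ref{eq:update} is at most $2/300$, and the floor there is at most $\Lambda(k+2)\le\bar c_{k+1}$. So every allowance at time $t$, frozen or not, is at most $e\bar c_t$. Every initial allowance exceeds $e^2$. Therefore
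\[
\sum_{k<t}z_kv_k+\rho_t\sum_{k<t}u_k\le\Phi_t-\Phi_0\le\Lambda(\log\bar c_t-1)=\Gamma_t-\Lambda.
\]
Both claims follow, using $c_0\le\Lambda/\rho_t$ for the second.
\end{proof}

The next two lemmas concern a single step at which $\pi$ is active. We omit the time index, so that $\pi$ and $d$ denote distributions on $\A$.

\begin{lemma}\label{lem:moments}
We have $p^\pi\le e^f\pi$ and $\Delta\ge0$, and
\[
s\le2\Delta,\qquad \ip{p^\pi}{f^2}\le3b\Delta,\qquad \ip{\pi}{e^{f^2/b}-1}\le7\Delta.
\]
\end{lemma}

\begin{proof}
If $\pi(a)=0$, then $p^\pi(a)=0$. Otherwise $e^{f(a)}=\max\{p^\pi(a)/\pi(a),\,1/e\}$. Thus $p^\pi\le e^f\pi$, with equality wherever $f\ne-1$. Writing $\phi(x):=xe^x-e^x+1\ge0$, we obtain
\begin{equation}\label{eq:decomp}
\Delta=\ip{\pi}{\phi(f)}+\sum_a\big(e^{f(a)}\pi(a)-p^\pi(a)\big).
\end{equation}
Both terms are non-negative. Since $p^\pi$ has mass at most $1$, the difference $s-\Delta=\ip\pi{e^f}-1$ is at most the second term. So $s\le2\Delta$.

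For $|x|\le1$, the identity $\phi(x)=x^2\int_0^1ye^{xy}\,dy$ gives
\[
\phi(x)\ge x^2\int_0^1ye^{-y}\,dy\ge\frac{x^2}{4},\qquad
\phi(x)\ge x^2e^x\int_0^1ye^{y-1}\,dy=\frac{x^2e^x}{e}.
\]
For $x\ge1$, we have $\phi(x)=xe^x\big(1-(1-e^{-x})/x\big)\ge xe^x/e$, because $(1-e^{-x})/x$ is decreasing. As $b\ge1$, it follows that $x^2e^x\le3b\,\phi(x)$ on $[-1,b]$.

Likewise, $e^{x^2/b}-1\le7\phi(x)$ on $[-1,b]$: the left side is at most $(e-1)x^2$ for $|x|\le1$, and at most $e^x$ for $1\le x\le b$. Substitute $x=f(a)$ in these two inequalities, sum against $\pi$, and use $p^\pi\le e^f\pi$ and Equation~\ref{eq:decomp}.
\end{proof}

We can now bound the effect of an audit on the allowance.

\begin{lemma}\label{lem:audit}
If $\kappa<\infty$ and $0<\lambda\le1/(100b)$, then
\[
\ip{d}{e^{\lambda g}-1}\le\lambda\,(1.1\kappa-\Delta/2).
\]
\end{lemma}

\begin{proof}
Let $y:=f-s$, so that $|y|\le2b$. Since $L\ge300$, we have $y\le g\le y+y^2/(300b)$. In particular, $g^2\le1.02\,y^2$ and $|\lambda g|\le1$. Hence
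\[
e^{\lambda g}-1\le\lambda(g+\lambda g^2)\le\lambda\left(y+\frac{y^2}{50b}\right).
\]
Inequality~\ref{eq:gibbs} with $\psi=f$ gives $\ip dy\le\kappa-\Delta$. With $\psi=f^2/b$ and Lemma~\ref{lem:moments}, it gives $\ip d{f^2}\le b(\kappa+7\Delta)$. By Cauchy--Schwarz, $s^2\le\ip{p^\pi}{f^2}\le3b\Delta$. Thus
\[
\ip d{y^2}\le2\ip d{f^2}+2s^2\le b(2\kappa+20\Delta),
\]
and $\ip d{e^{\lambda g}-1}\le\lambda(1.04\kappa-0.6\Delta)$.
\end{proof}

For $n\ge1$ and $m\ge0$, let $\tau(n,m)$ be the least $k$ such that $k=n$, or $\pi\notin S_k$, or $M_{k+1}>m$. This is a stopping time, and $M_k\le m$ for all $k\le\tau(n,m)$.

\begin{lemma}\label{lem:allowance}
For every $x\ge1$,
\[
\p\left(\max_{k\le\tau(n,m)}\Big[c_k+\frac12\sum_{j<k}\Delta_j\Big]\ge x\,(1.1m+K_n)\right)\le x^{-\ell}.
\]
\end{lemma}

\begin{proofidea}
Add to the allowance what has been spent, together with the misfit and top-ups that may still come. An audit moves this total by a fraction $O(1/\ell)$ of itself, which is small enough that its $\ell$th power is a supermartingale.
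\end{proofidea}

\begin{proof}
Write $\tau=\tau(n,m)$. For $k\le\tau$, let
\[
Y_k:=c_k+\frac12\sum_{j<k}\Delta_j+1.1(m-M_k)+\Big(K_n-c_0-\sum_{j<k}u_j\Big).
\]
The last three terms are non-negative, by Lemma~\ref{lem:moments}, the definition of $\tau$, and Lemma~\ref{lem:potential} respectively. So $Y_k\ge c_k>0$. Also $Y_0=1.1m+K_n$.

Let $k<\tau$ and $\lambda:=\ell/(\rho_kY_k)$. Then $\lambda\le\ell/(\rho_kc_k)=1/(100b_k)$. Put $\zeta:=\lambda\rho_k(1.1\kappa_k-\Delta_k/2)$. We have
\[
\E\big[(Y_{k+1}/Y_k)^\ell\mid\F_k\big]
\le\E\big[e^{\ell(Y_{k+1}-Y_k)/Y_k}\mid\F_k\big]
\overset{(a)}{=}e^{-\zeta}\big(1+\rho_k\ip{d_k}{e^{\lambda g_k}-1}\big)
\overset{(b)}{\le}e^{-\zeta}(1+\zeta)\le1.
\]
Here $(a)$ uses Equation~\ref{eq:increment} and the fact that an audit has probability $\rho_k$ and draws $a_k$ from $d_k$, and $(b)$ is Lemma~\ref{lem:audit}. Apply Ville's inequality to $(Y_{\min\{k,\tau\}}/Y_0)^\ell$.
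\end{proof}

\section{Key Proofs}\label{sec:key}

\begin{proof}[Proof of Theorem~\ref{thm:query}]
We have $\E[q_k\mid\F_k]\le\rho_k+v_k$. Lemma~\ref{lem:potential} gives
\[
\rho_t\,\E\sum_{k<t}v_k\le\E\sum_{k<t}\rho_kv_k=\E\sum_{k<t}z_kv_k\le\Gamma_t.
\]
This proves the first claim. For the default rate, $\sum_{k<t}\rho_k\le2\sqrt{t\Gamma_t}\le2K_t$.
\end{proof}

For the main theorem, we exclude five unlikely events and bound a likelihood ratio on every record that remains.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $K=K_t$, $\tau=\tau(t,m)$, $F=F_t(\pi,m)$, $G=G_t(\pi,m)$, and
\[
X:=2.2m+2K,\qquad V:=\sum_{k<t}v_k.
\]
Recall that $2^{-\ell}=\alpha/(8w(\pi))$ and $3\le\ell\le\Lambda\le K$. If each $\xi_k$ is $\F_{k+1}$-measurable and $\E[e^{\xi_k}\mid\F_k]\le1$, then Markov's inequality gives
\begin{equation}\label{eq:markov}
\p\Big(\sum_{k<t}\xi_k>\ell\Big)\le e^{-\ell}\le2^{-\ell}.
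\end{equation}

\emph{Step 1: the model stays active.} Suppose $F$ holds and $\pi\in S_{n-1}\setminus S_n$ for some $1\le n\le t$. Then $\tau(n,Hn)=n$ and $c_n>\bar c_n$. With $y=H\Lambda(n+1)$, we have $n\le y/300$ and $1.1Hn\le y$. Since $\rho_n\ge1/(n+1)$, we also have $K_n\le3y\log y$. Hence
\[
2n(1.1Hn+K_n)\le(y/150)\cdot4y^2\le\bar c_n.
\]
By Lemma~\ref{lem:allowance}, this case has probability at most $(2n)^{-\ell}\le2^{-\ell}n^{-3}$. Summing over $n$ gives $\p(F\cap\{\pi\notin S_t\})\le2\cdot2^{-\ell}$.

\emph{Step 2: the allowance and the departures are small.} By Lemma~\ref{lem:allowance} with $x=2$, except with probability $2^{-\ell}$,
\begin{equation}\label{eq:step2}
\max_{k\le\tau}c_k\le X\qquad\text{and}\qquad\sum_{k<\tau}\Delta_k\le2X.
\end{equation}

\emph{Step 3: little mass is trimmed.} Since $v_k\in[0,1]$, we have $\E[e^{-z_kv_k}\mid\F_k]\le1-\rho_kv_k/2$. Apply Inequality~\ref{eq:markov} to $\xi_k=\rho_kv_k/2-z_kv_k$, and use Lemma~\ref{lem:potential}. Except with probability $2^{-\ell}$, we get $\rho_tV/2\le\Gamma_t-\Lambda+\ell$, so
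\begin{equation}\label{eq:step3}
V\le2K.
\end{equation}

\emph{Step 4: unassisted actions are plausible under the model.} Let $\lambda:=10\ell/X$, and consider $k<\tau$ with $c_k\le X$. Then $b_k\le X/L$, so $\lambda b_k\le1/10$. Since $i_k\le p_k^\pi$ and $f_k\ge-1$, Lemma~\ref{lem:moments} gives
\[
\ip{i_k}{f_k}=s_k-\ip{p_k^\pi-i_k}{f_k}\le2\Delta_k+v_k,\qquad \ip{i_k}{f_k^2}\le3b_k\Delta_k.
\]
Therefore
\[
\E\big[e^{\lambda(1-q_k)f_k(a_k)}\mid\F_k\big]=1+(1-\rho_k)\ip{i_k}{e^{\lambda f_k}-1}\le1+\lambda(2.3\Delta_k+v_k).
\]
Apply Inequality~\ref{eq:markov} with $\xi_k=\lambda[(1-q_k)f_k(a_k)-2.3\Delta_k-v_k]$ at these steps, and $\xi_k=0$ at all others. Recall that $i_k\le e^{f_k}\pi_k$. Except with probability $2^{-\ell}$, whenever \eqref{eq:step2} and \eqref{eq:step3} hold,
\begin{equation}\label{eq:step4}
W:=\sum_{k<\tau:\,q_k=0}\log\frac{i_k(a_k)}{\pi_k(a_k)}\le4.6X+V+\frac X{10}\le11m+12K.
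\end{equation}

\emph{Step 5: from the model to the demonstrator.} Consider $k<\tau$ with $r_k:=D_2(\pi_k\|d_k)<\infty$. Then $i_k(a)>0$ implies $\pi_k(a)>0$, which implies $d_k(a)>0$. Let
\[
U_k:=\log\frac{\pi_k(a_k)^2}{i_k(a_k)\,d_k(a_k)}\quad\text{if }q_k=0,\qquad U_k:=0\quad\text{if }q_k=1.
\]
We have $\E[e^{U_k}\mid\F_k]\le\rho_k+(1-\rho_k)(v_k+e^{r_k})\le e^{r_k+v_k}$. Apply Inequality~\ref{eq:markov} with $\xi_k=U_k-r_k-v_k$ at these steps, and $\xi_k=0$ at all others. Except with probability $2^{-\ell}$, whenever $\tau=t$ and $R_t\le m$,
\begin{equation}\label{eq:step5}
\sum_{k<t}U_k\le m+V+\ell.
\end{equation}

Let $E$ consist of the records of length $t$ that have positive probability and avoid the exceptional events of Steps 1--5. Then $\p(E)\ge1-6\cdot2^{-\ell}\ge1-\alpha/w(\pi)$. On $E\cap F$, the model stays active, so $\tau=t$.

\emph{Step 6: change of measure.} For a fair policy $\nu$, write $\nu_k=\nu(\cdot\mid h_{<k})$, and define a law $\mathrm Q^\nu$ on records as follows. Observations are drawn from $\mu$. The quantities $i_k$ and $v_k$ are computed from the record as before. The conditional probabilities of $(z_k,q_k,a_k)$ are those in the last column below.
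\[
\begin{array}{c|c|c}
(z_k,q_k,a_k)&\p&\mathrm Q^\nu\\\hline
(1,1,a)&\rho_k\,d_k(a)&\rho_k\,\nu_k(a)\\
(0,1,a)&(1-\rho_k)\,v_k\,d_k(a)&(1-\rho_k)\,v_k\,\nu_k(a)/(1+v_k)\\
(0,0,a)&(1-\rho_k)\,i_k(a)&(1-\rho_k)\,\nu_k(a)/(1+v_k)
\end{array}
\]
The last column sums to $\nu_k(a)$. Because $\nu$ and $\mu$ are fair, the actions and observations have law $\p^\nu_\mu$ under $\mathrm Q^\nu$. For a record $\omega$ of positive $\p$-probability, the table gives
\begin{equation}\label{eq:ratio}
\log\frac{\p(\omega)}{\mathrm Q^\nu(\omega)}\le V+\sum_{k<t:\,q_k=0}\log\frac{i_k(a_k)}{\nu_k(a_k)}+\sum_{k<t:\,q_k=1}\log\frac{d_k(a_k)}{\nu_k(a_k)}.
\end{equation}

For (i), take $\nu=\pi^d$ and $\omega\in E\cap G$. The last sum vanishes, and the middle sum equals $2W+\sum_{k<t}U_k$. By \eqref{eq:step3}, \eqref{eq:step4}, and \eqref{eq:step5}, the right side of \eqref{eq:ratio} is at most
\[
2K+(22m+24K)+(m+2K+\ell)\le30(m+K).
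\]
Exponentiating and summing over $\omega\in B\cap E\cap G$ proves (i).

For (ii), take $\nu=\pi$, and let
\[
Z:=\sum_{k<\tau:\,q_k=1}\log\frac{d_k(a_k)}{\pi_k(a_k)}.
\]
Conditioning step by step gives $\E Z\le\E M_\tau\le m$ and $\E e^{-Z}\le1$. Since $\max\{Z,0\}\le Z+e^{-Z}$, Markov's inequality gives $\p(Z>(m+1)/\eta)\le\eta$. On the remaining records of $E\cap F$, the right side of \eqref{eq:ratio} is
\[
V+W+Z\le11m+14K+(m+1)/\eta.
\]
Exponentiating and summing over those records that lie in $B$ proves (ii).
\end{proof}

\section{Conclusion}

An imitator that never gets a reset can keep sufficiently unlikely events unlikely even when all of its models are wrong. The exponent in its guarantee is linear in a model's misfit, which it need not know, plus a term that falls in inverse proportion to its audit rate. Both terms are necessary. It remains open to find the best constant in front of the misfit, the exact dependence on the failure probability, and the optimal guarantee for query budgets below the square-root scale.

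\appendix

\section{Notation and Definitions}\label{app:notation}

\begin{center}
\begin{tabular}{|l|l|}
\hline
\textbf{Notation}&\textbf{Meaning}\\\hline
$q_t,\ z_t$&indicators of a query and of an audit\\
$d_t,\ \pi_t$&action distributions of the demonstrator and of a model\\
$M_t,\ R_t$&cumulative $\KL(d_k\|\pi_k)$ and $D_2(\pi_k\|d_k)$\\
$F_t,\ G_t$&events that a model fits in one direction, or in both\\
$\alpha,\ H,\ \rho_t$&prior threshold, tolerated average misfit, audit rate\\
$\ell_\pi,\ L_\pi,\ \Lambda$&$\log_2(8w(\pi)/\alpha)$, \ $100\ell_\pi$, \ $\sum_{\pi\in S_0}L_\pi$\\
$c_t^\pi,\ b_t^\pi,\ \bar c_t$&allowance, cap, retirement threshold\\
$\Gamma_t,\ K_t$&$\Lambda\log\bar c_t$ and $\Gamma_t/\rho_t$\\
$p_t,\ p_t^\pi,\ i_t$&forecast, forecast trimmed by $\pi$, forecast trimmed by all of $S_t$\\
$v_t$&trimmed mass\\
$f_t^\pi,\ s_t^\pi$&clipped log-ratio and charge\\
$\Delta_t,\ u_t$&clipped divergence and top-up\\\hline
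\end{tabular}
\end{center}

\section{Omitted Proofs}\label{app:proofs}

Throughout this appendix, $Q:=\sum_{k<T}q_k$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let
\[
T_0:=\Big\lfloor\frac T{2n}\Big\rfloor,\qquad r:=16\Big(1+\frac{2K}n\Big),\qquad \gamma:=\frac r{T_0},\qquad \beta_k:=\Big(4+\frac{8K}r\Big)(8C)^{k-1}.
\]
Then $T_0\ge T/(4n)\ge2r$, so $\gamma\le1/2$. Divide the last $nT_0\le T/2$ steps into $n$ blocks of length $T_0$, labeled in lexicographic order by $(j,k)\in\{1,\dots,N-1\}\times\{1,\dots,J\}$.

All policies below depend only on the time, and pick $0$ before the blocks begin. Within the blocks, the model $\pi^{(0)}$ picks $1$ with probability $\gamma$. The model $\pi^{(j)}$ agrees with $\pi^{(0)}$, except that in each block $(j,k)$ it picks $1$ with probability $\gamma e^{-\beta_k}$. Call a block \emph{full} if at least $r/2$ of its actions are $1$. Let $\p_0$ and $\E_0$ refer to running the imitator with demonstrator $\pi^{(0)}$.

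\emph{Many blocks must be full.} If $\pi^{(0)}$ acts alone, the blocks are independent, and each fails to be full with probability at most $e^{-r/8}$ by the Chernoff bound. The event that at least $n/2$ blocks are not full then has probability at most $2^ne^{-nr/16}\le e^{-2K}$. By Inequality~\ref{eq:conservative} with $\pi=\pi^{(0)}$ and $m=0$, its $\p_0$-probability is at most $e^{-K}+0.1\le0.15$. So under $\p_0$, the expected number of full blocks is at least $0.425n$.

\emph{A block is rarely full unless the demonstrator picks $1$ in it.} Fix $(j,k)$. Consider the demonstrator that follows $\pi^{(0)}$ before block $(j,k)$, and follows $\pi^{(j)}$ from the start of that block. It differs from $\pi^{(j)}$ only in the blocks $(j,k')$ with $k'<k$. Each step of such a block adds at most $\gamma\beta_{k'}$ to $M_T(\pi^{(j)})$. Since $D_2$ is at most the largest log-ratio, each such step adds at most $-\log(1-\gamma)\le2\gamma\le\gamma\beta_{k'}$ to $R_T(\pi^{(j)})$. Both misfits are thus at most
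\[
r\sum_{k'<k}\beta_{k'}\le m_k:=\frac{r\beta_k}{4C}.
\]
As $4r+8K\le160K$, we have $m_k\le5K(8C)^J\le HT/2$. No misfit accrues before time $T/2$, so $G_T(\pi^{(j)},m_k)$ is certain.

If this demonstrator acts alone, the number $Y$ of ones in block $(j,k)$ satisfies $\E e^{\beta_kY}\le(1+\gamma)^{T_0}\le e^r$. So the block is full with probability at most $e^{r-r\beta_k/2}$. By Inequality~\ref{eq:conservative}, when the imitator runs with this demonstrator, the block is full with probability at most
\[
e^{K+r-r\beta_k/4}+0.1\le e^{-K}+0.1\le0.15.
\]

Now take any history through the end of block $(j,k)$ in which no query within that block returns $1$. It is at least as likely with this demonstrator as with $\pi^{(0)}$, because the two agree before the block, and this one is more likely to pick $0$ within it. Hence
\[
\p_0\big(\text{block }(j,k)\text{ is full and no query in it returns }1\big)\le0.15.
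\]

\emph{Counting.} Under $\p_0$, the expected number of queries that return $1$ is at most $\gamma\,\E_0Q$. Summing over blocks gives $0.425n\le0.15n+\gamma\,\E_0Q$. Therefore
\[
\E_0Q\ge\frac{n}{4\gamma}=\frac{nT_0}{4r}\ge\frac T{16r}=\frac T{256}\cdot\frac n{n+2K}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
The hypotheses give $K\le T^{3/4}$, so $HT/(10K)\ge(HT)^{1/4}/10$. Let $J$ be the largest integer with $(8C)^J\le HT/(10K)$. For large $T$, it is of order $\log(HT)$, and it is at most $\log(HT)$. Then $n\le\sqrt T$, so $T\ge128(n+2K)$ for large $T$. Theorem~\ref{thm:lower} gives the lower bound.

For the upper bound, take the uniform prior and $\alpha=1/(10N)$, so that $\Gamma_T=\Theta(N\log(HT))$. If $K<30\Gamma_T$, always query. Otherwise run our imitator with
\[
\rho_t=\max\{30\Gamma_T/K,\ 1/(t+1)\}.
\]
Then $30K_T\le K$, so the imitator is $(C,K)$-conservative by Theorem~\ref{thm:main}(i). By Theorem~\ref{thm:query},
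\[
\E Q\le30\,T\Gamma_T/K+1+\log T+K/30.
\]
This is $O(TN\log(HT)/K)$, because $K\le T$ and $K^2\le NT\log(HT)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:misfit}]
Let $\A=\{-1,1\}$ and $\varepsilon:=\sqrt{m/(2T)}$. For $\sigma\in\{-1,1\}^T$, consider the demonstrator that picks $\sigma_k$ with probability $(1+\varepsilon)/2$ at time $k$. At each step,
\[
\KL(d_k\|\pi_k)\le\varepsilon^2,\qquad D_2(\pi_k\|d_k)=-\log(1-\varepsilon^2)\le2\varepsilon^2,
\]
so $G_T(\pi,m)$ is certain. Let $Y:=\sum_{k<T}\sigma_ka_k$ and $B_\sigma:=\{Y\le\varepsilon T/2\}$. Hoeffding's inequality gives $\pd(B_\sigma)\le e^{-\varepsilon^2T/8}=e^{-m/16}$.

Now draw $\sigma$ uniformly and run the imitator. The sign $\sigma_k$ is independent of the past and of the imitator's own choice at time $k$. So, given the past and $q_k$, the product $\sigma_ka_k$ has mean $\varepsilon q_k$. Thus $Y-\varepsilon Q$ is a sum of $T$ martingale differences, each of variance at most $1$. By the inequalities of Markov and Chebyshev,
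\[
\p(Y>\varepsilon T/2)\le\p(Q>T/4)+\p(Y-\varepsilon Q>\varepsilon T/4)\le\frac12+\frac{32}m\le\frac34.
\]
Hence $\p(B_\sigma)\ge1/4$ for some fixed $\sigma$.
\end{proof}

\end{document}
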